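# THE COST OF INEXACT BEST RESPONSES IN STRONGLY CONVEX-CONCAVE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual steepest descent algorithm solves a strongly convex-concave minimax problem by optimizing the Lagrangian exactly in one variable at a time. Its rate depends only on a coupling ratio $\sigma$. This paper determines the cost of solving these subproblems only to within an error $\delta$. Let $\sigma\ge1$, $\delta\le\varepsilon/2$ and $\theta=\sqrt\sigma\,\delta/\varepsilon$. An algorithm that merely averages subproblem solutions reduces the duality gap from $2\varepsilon$ to $\varepsilon$ with $O(\sqrt\sigma\,(1+\theta)^6e^{\pi\theta})$ of them. For large $\sigma$, positive $\delta$ and high dimension, every deterministic method that sees only subproblem solutions and function values needs $\Omega(\sqrt\sigma\,(1+\theta)^{-1}e^{\pi\theta})$. For methods that see only the solutions, a lower bound exponential in $\theta$ holds even with randomization and in dimension polynomial in $\sigma$. This last bound relies on nonlinear cross terms in the Lagrangian.

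**Keywords.** Minimax problem, saddle function, inexact best response, oracle complexity, Hilbert's inequality.

## 1. Introduction.

We consider a continuous Lagrangian $L(u,v)$, convex in $u$ and concave in $v$, on the product $Z=U\times V$ of nonempty closed convex sets $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$. It gives rise to the two problems

$(\mathcal P)$ minimize $f(u):=\sup_{v\in V}L(u,v)$ over $U$,

$(\mathcal Q)$ maximize $g(v):=\inf_{u\in U}L(u,v)$ over $V$.

The duality gap of $z=(u,v)$ is $\Delta(z):=f(u)-g(v)$. It is nonnegative and vanishes exactly at saddle points [1, Section 36].

In many large problems the one affordable operation is to compute the *best responses*
$$F(u)=\operatorname*{argmax}_{v\in V}L(u,v),\qquad G(v)=\operatorname*{argmin}_{u\in U}L(u,v).\tag{1.1}$$
Zhu and Rockafellar [2] built the primal-dual steepest descent algorithm on this operation. Zhu [3] analyzed it for $C^2$ Lagrangians that are strongly convex and strongly concave, with moduli $\lambda_U$ and $\lambda_V$, and satisfy $\|\nabla^2_{uv}L\|\le M$. The rate involves only
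$$\sigma=\frac{M^2}{\lambda_U\lambda_V}.\tag{1.2}$$
For $\sigma\ge1$ the gap is halved in $O(\sigma)$ iterations, whatever the dimension and however large the remaining second derivatives.

That analysis takes the subproblems (1.1) to be solved exactly. When they are handed to an iterative solver, one must decide how accurate the solver has to be. We call $(u',v')\in Z$ a *$\delta$-response* to $(u,v)$ if the two errors total at most $\delta$:
$$\big[f(u)-L(u,v')\big]+\big[L(u',v)-g(v)\big]\le\delta.\tag{1.3}$$
Obtaining one $\delta$-response is a *call*. We ask how many calls are needed to bring the gap from $2\varepsilon$ down to $\varepsilon$ when $0<\delta\le\varepsilon/2$. For deterministic methods that use only responses and function values, with $\sigma$ large and the dimension unrestricted, the answer is
$$\sqrt\sigma\;e^{\pi\theta},\qquad\text{where}\quad\theta=\sqrt\sigma\,\delta/\varepsilon,\tag{1.4}$$
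up to a constant and a fixed power of $1+\theta$. Thus errors of order $\varepsilon/\sqrt\sigma$ cost only a constant factor, whereas errors of one percent of $\varepsilon$ force exponentially many calls.

Other inexact methods behave much better. The hybrid proximal method of Solodov and Svaiter [4] tolerates a fixed relative error. For smooth strongly convex minimization, Devolder, Glineur and Nesterov [5, 6] showed that the fast gradient method amplifies an oracle error by the square root of the condition number, while the ordinary gradient method does not amplify it. There the amplification is removed at a polynomial price. Vasin et al. [7] treat relative errors in the gradients of saddle functions. These methods use derivatives or modified subproblems, and our lower bounds do not apply to them.

For exact subproblems and linear cross terms, acceleration goes back to Nesterov's excessive gap technique [8]. The order $\sqrt\sigma\ln(1/\varepsilon)$ is the lower bound of Zhang, Hong and Zhang [9] for proximal methods. Without strong convexity, Hazan and Koren [10] and Zhang and Sandholm [11] proved lower bounds for exact best responses in large finite games, and Assos et al. [12] gave exponential upper bounds in terms of combinatorial dimensions. We know of no earlier determination of the cost of inexact responses in the setting of [3].

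Section 2 gives the assumptions and the algorithm. Section 3 proves the upper bound in (1.4) by way of a version of Hilbert's inequality for saddle functions. Section 4 proves the lower bound. It also shows that randomized methods seeing only responses need exponentially many calls in dimension $O(\sigma^7)$. Section 5 shows that linear cross terms cannot produce such a low-dimensional example. Norms are Euclidean, and all implied constants are absolute. Only calls are counted, not arithmetic.

## 2. The Harmonic Averaging Algorithm.

The following hypothesis is in force in Sections 2–4.

**Assumption 2.1** (blanket assumption). *There are positive numbers $\lambda_U,\lambda_V,M$, with $\sigma\ge1$ in (1.2), such that $L(u,v)-\frac12\lambda_U\|u\|^2+\frac12\lambda_V\|v\|^2$ is convex-concave and*
$$|L(u,v)-L(u,v')-L(u',v)+L(u',v')|\le M\|u-u'\|\,\|v-v'\|\tag{2.1}$$
*for all $u,u'\in U$ and $v,v'\in V$.*

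For a $C^2$ Lagrangian, (2.1) follows from $\|\nabla^2_{uv}L\|\le M$ by integration. One can always arrange $\sigma\ge1$ by enlarging $M$. Hence all problems of [3] are included. There is a unique saddle point $\bar z=(\bar u,\bar v)$; see [1, Theorem 37.6] for existence.

Rescaling $u$ and $v$ affects neither gaps, responses nor convex combinations. In this section and the next we therefore take $\lambda_U=\lambda_V=1$ and $M=\sqrt\sigma$. For $z=(u,v)$ and $w=(u',v')$ put
$$\Phi(z,w)=L(u,v')-L(u',v),\qquad\Psi(z,w)=\Phi(z,w)-\tfrac12\|z\|^2+\tfrac12\|w\|^2.\tag{2.2}$$
The maximum of $\Phi(z,\cdot)$ is $\Delta(z)$, attained at $H(z):=(G(v),F(u))$. Condition (1.3) reads $\Phi(z,w)\ge\Delta(z)-\delta$.

Both $\Phi$ and $\Psi$ are antisymmetric, convex in the first argument and concave in the second. By (2.1) and the Cauchy–Schwarz inequality,
$$|\Psi(z,w)-\Psi(z,w')-\Psi(z',w)+\Psi(z',w')|\le M\|z-z'\|\,\|w-w'\|,\tag{2.3}$$
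and the left side is unchanged when $\Psi$ is replaced by $\Phi$. These facts hold wherever the origin is placed.

The next estimates adapt Propositions 2.2 and 2.3 of [3].

**Proposition 2.2** (location of responses). *For all $z,z',w\in Z$,*
$$\Phi(z,w)\le\Delta(z)-\tfrac12\|w-H(z)\|^2,\tag{2.4}$$
*and $\|z-\bar z\|^2\le2\Delta(z)$. If $w$ is a $\delta$-response to $z$, then*
$$\|w-H(z')\|\le\sqrt{2\delta}+M\|z-z'\|.\tag{2.5}$$

**Proof.** Inequality (2.4) expresses the strong concavity of $\Phi(z,\cdot)$. At $\bar z$ it gives $\Delta(z)\ge-\Phi(\bar z,z)\ge\frac12\|z-\bar z\|^2$. For a $\delta$-response it gives $\|w-H(z)\|\le\sqrt{2\delta}$. Adding (2.4) for the pairs $(z,H(z'))$ and $(z',H(z))$ and using (2.3), we get
$$\|H(z)-H(z')\|^2\le M\|z-z'\|\,\|H(z)-H(z')\|.$$
Now (2.5) follows from the triangle inequality. □

The algorithm imitates the implicit step $z^+=(1-\alpha)z+\alpha H(z^+)$. By convexity and antisymmetry, that step satisfies $\Delta(z^+)\le(1-\alpha)\Delta(z)$. This is a discrete form of the decay proved by Hofbauer and Sorin [13] for best response dynamics. The unknown $H(z^+)$ is replaced by an average of past responses, as in fictitious play [14], but with weights roughly inversely proportional to age. The initial prediction is in the manner of the extragradient method [15].

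**Harmonic Averaging Algorithm.**

**Step 0** (initialization). *Choose $z^0\in Z$, $\alpha\in(0,1)$ and $\gamma\in(0,1-\alpha]$. Set $\nu:=0$ and*
$$\kappa=\alpha\sqrt\sigma,\qquad\Lambda=\frac{\pi\kappa}{1-\gamma},\qquad q=1-e^{-\Lambda},\qquad p_s=\frac{q^s}{s\Lambda}\quad(s\ge1),\tag{2.6}$$
$$\rho=\frac{\gamma}{16(1+\kappa^2)},\qquad P=\big\lceil e^\Lambda\ln(2/\rho^2)\big\rceil.\tag{2.7}$$
*Let $T$ be the least odd integer with $T\ge P/\rho^2$.*

**Step 1** (prediction). *Obtain a $\delta$-response $w^\circ$ to $z^\nu$, and then a $\delta$-response $w_0$ to $(1-\alpha)z^\nu+\alpha w^\circ$.*

**Step 2** (averaging). *For $t=1,\dots,T-P$, form*
$$y_t=\sum_{s=1}^{t-1}p_sw_{t-s}+\Big(1-\sum_{s=1}^{t-1}p_s\Big)w_0$$
*and obtain a $\delta$-response $w_t$ to $(1-\alpha)z^\nu+\alpha y_t$.*

**Step 3** (update). *Set*
$$\bar w=\frac1T\Big(Pw_0+\sum_{t=1}^{T-P}w_t\Big),\qquad z^{\nu+1}=(1-\alpha)z^\nu+\alpha\bar w.$$
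*Increase $\nu$ by one and go to Step 1.*

Since $\sum_sp_s=1$, every point formed is a convex combination of $z^0$ and earlier responses. No function values, derivatives or projections are used. An iteration makes at most $T+1$ calls.

## 3. Global Convergence of the Algorithm.

Two lemmas on periodic sequences carry the analysis. For a sequence of odd period $T$, sums over $t$ run over one period, and
$$\hat z(\omega)=T^{-1/2}\sum_tz_te^{-i\omega t},\qquad\omega\in\tfrac{2\pi}T\mathbb Z\cap(-\pi,\pi).$$

**Lemma 3.1.** *Every sequence $(z_t)$ in $Z$ of odd period $T$ satisfies*
$$A(z):=\sum_t\Psi(z_t,z_{t+1})\le M\sum_\omega|\sin\omega|\,\|\hat z(\omega)\|^2.\tag{3.1}$$

**Proof.** For two such sequences, antisymmetry gives
$$A(z)-A(z')=\sum_t\big[\Psi(z_t,z_{t+1})-\Psi(z_t,z'_t)-\Psi(z'_{t+1},z_{t+1})+\Psi(z'_{t+1},z'_t)\big],$$
because the two middle terms telescope. By (2.3),
$$A(z)-A(z')\le\frac M2\sum_t\big(\|z_t-z'_{t+1}\|^2+\|z_{t+1}-z'_t\|^2\big).\tag{3.2}$$

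Let $r=r(\omega)=\cos\omega/(1+|\sin\omega|)$. This function is real and even, $|r|<1$ for $\omega\ne0$, and
$$1-2r\cos\omega+r^2=|\sin\omega|\,(1-r^2).$$
Let $x^{(j)}$ be the real sequence with transform $r^j\hat z$, and let $z^{(j)}$ be its termwise projection onto $Z$. Then $z^{(0)}=z$. Projection does not increase distances, so (3.2) and Parseval's identity yield
$$A(z^{(j)})-A(z^{(j+1)})\le M\sum_\omega|\sin\omega|\,(1-r^2)\,r^{2j}\,\|\hat z(\omega)\|^2.$$
As $j\to\infty$, the sequence $z^{(j)}$ tends to a constant one, so $A(z^{(j)})\to0$. Summing over $j$ gives (3.1). □

For bilinear $\Psi$ the next lemma is a periodic form of Hilbert's inequality [16]. Its point is that nonlinear cross terms do not change the constant.

**Lemma 3.2.** *Let $(w_t)$ be a sequence in $Z$ of odd period $T$ and mean $\bar w$, and let $\tilde y_t=\sum_{s\ge1}p_sw_{t-s}$. Then*
$$\sum_t\Psi(\tilde y_t,w_t)\le\frac{\pi M}{2\Lambda}\sum_t\|w_t-\bar w\|^2.\tag{3.3}$$

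**Proof.** For $\xi\in[0,q]$ put $z^\xi_t=(1-\xi)\sum_{s\ge1}\xi^{s-1}w_{t-s}\in Z$. Then $\tilde y_t$ is the mean of $z^\xi_t$ under the probability measure $d\xi/(\Lambda(1-\xi))$ on $[0,q]$.

We have $z^\xi_{t+1}=\xi z^\xi_t+(1-\xi)w_t$, and $\Psi$ vanishes on the diagonal. Concavity in the second argument therefore gives
$$(1-\xi)\Psi(z^\xi_t,w_t)\le\Psi(z^\xi_t,z^\xi_{t+1}).$$
The recursion also shows that $z^\xi$ has transform $(1-\xi)\hat w/(e^{i\omega}-\xi)$. By convexity in the first argument and Lemma 3.1,
$$\sum_t\Psi(\tilde y_t,w_t)\le\frac1\Lambda\int_0^q\frac{A(z^\xi)}{(1-\xi)^2}\,d\xi\le\frac M\Lambda\sum_{\omega\ne0}\|\hat w(\omega)\|^2\int_0^1\frac{|\sin\omega|\,d\xi}{|e^{i\omega}-\xi|^2}.$$
The last integral is the angle that $[0,1]$ subtends at $e^{i\omega}$, namely $(\pi-|\omega|)/2$. Parseval's identity finishes the proof. □

**Theorem 3.3** (progress in one iteration). *The iterates of the algorithm satisfy*
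$$\Delta(z^{\nu+1})\le(1-\alpha)\Delta(z^\nu)+(1+2\gamma)\delta.\tag{3.4}$$

**Proof.** Write $c=z^\nu$ and $c^+=z^{\nu+1}$. Place the origin at $\bar w$, so that $c^+=(1-\alpha)c$. For $-P<t\le0$ set $w_t=w_0$ and $y_t=w^\circ$. For every $t$ with $-P<t\le T-P$, the point $w_t$ is then a $\delta$-response to $z_t=(1-\alpha)c+\alpha y_t$.

Extend $(w_t)$ with period $T$; its mean is $0$. Define $\tilde y_t$ as in Lemma 3.2, and put $\tilde z_t=(1-\alpha)c+\alpha\tilde y_t$. The mean of $(\tilde z_t)$ is $c^+$. Let
$$W^2=\frac1T\sum_t\|w_t\|^2,\qquad Q^2=\frac1T\sum_t\|w_t-w^\circ\|^2=W^2+\|w^\circ\|^2.$$

Let $h=H(c^+)$. Since $\Phi(z_t,h)\le\Phi(z_t,w_t)+\delta$, inequality (2.3) gives
$$\Psi(\tilde z_t,h)-\tfrac12\|h\|^2\le\Psi(\tilde z_t,w_t)-\tfrac12\|w_t\|^2+\delta+e_t,\tag{3.5}$$
where $e_t=\kappa\|\tilde y_t-y_t\|\,\|h-w_t\|$. We average (3.5) over $t$, writing $\bar e$ for the mean of $e_t$.

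By convexity, the mean of the left side is at least $\Delta(c^+)-\frac12\|c^+\|^2$. By convexity, concavity, Lemma 3.2 and (2.6),
$$\frac1T\sum_t\Psi(\tilde z_t,w_t)\le(1-\alpha)\Psi(c,0)+\frac{1-\gamma}2W^2.$$
As $\|c^+\|^2\le(1-\alpha)\|c\|^2$, it follows that
$$\Delta(c^+)\le(1-\alpha)\Phi(c,0)-\frac\gamma2W^2+\delta+\bar e.$$
By (2.4), $\Phi(c,0)\le\Delta(c)-\frac12\|H(c)\|^2$. By (2.5), $Q^2\le W^2+2\|H(c)\|^2+4\delta$. Since $\gamma\le1-\alpha$, we arrive at
$$\Delta(c^+)\le(1-\alpha)\Delta(c)+(1+\gamma)\delta-\frac\gamma4Q^2+\bar e.\tag{3.6}$$

It remains to bound $\bar e$. Because $z_t-c^+=\alpha y_t$, (2.5) gives $\|h-w_t\|\le\sqrt{2\delta}+\kappa\|y_t\|$. By Minkowski's inequality, the root mean squares of $\|\tilde y_t-w^\circ\|$ and of $\|\tilde y_t\|$ over a period are at most $Q$.

For the $P$ indices $t\le0$ we have $\|y_t\|=\|w^\circ\|\le Q$. The Cauchy–Schwarz inequality and $P/T\le\rho^2$ give
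$$\frac1T\sum_{t\le0}e_t\le\kappa\rho Q\,(\sqrt{2\delta}+\kappa Q).\tag{3.7}$$

For $t\ge1$ we have
$$\tilde y_t-y_t=\sum_{s\ge t+P}p_s(w_{t-s}-w_0),\qquad\sum_{s>P}p_s\le q^P\le\rho^2/2.$$
Since $w_0$ fills $P$ places in the period, $\|w_0-w^\circ\|\le\sqrt{T/P}\,Q$. The root mean square of $\|w_t-w_0\|$ is thus at most $(1+\sqrt{T/P})Q\le2Q/\rho$. By Minkowski's inequality,
$$\frac1T\sum_{t\ge1}\|\tilde y_t-y_t\|^2\le\rho^2Q^2,\qquad\frac1T\sum_{t\ge1}\|y_t\|^2\le4Q^2.$$
Consequently
$$\frac1T\sum_{t\ge1}e_t\le\kappa\rho Q\,(\sqrt{2\delta}+2\kappa Q).\tag{3.8}$$

Adding (3.7) and (3.8) and using (2.7), we get $\bar e\le\rho(2\delta+4\kappa^2Q^2)\le\gamma\delta+\frac\gamma4Q^2$. Substitution in (3.6) proves (3.4). □

For $0\le\theta\le\sqrt\sigma/2$ we use the parameters
$$\alpha=\frac{\theta+1/4}{\sqrt\sigma},\qquad\gamma=\frac1{16(1+\theta)}.\tag{3.9}$$
They are admissible because $\alpha\le3/4$. They give $\kappa=\theta+1/4$ and
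$$(1+2\gamma)\theta\le\kappa-\tfrac18,\qquad\Lambda\le\pi\theta+1,\qquad T=O\big((1+\theta)^6\ln(2+\theta)\,e^{\pi\theta}\big).\tag{3.10}$$

**Theorem 3.4** (number of calls).

(a) *Suppose $0\le\delta\le\varepsilon/2$ and $\Delta(z^0)\le\varepsilon_0$, where $\varepsilon_0>\varepsilon>0$ are given. Let $\theta=\sqrt\sigma\,\delta/\varepsilon$. Run in stages, the algorithm finds a point with gap at most $\varepsilon$ in*
$$O\Big(\sqrt\sigma\,\Big[\ln\frac{\varepsilon_0}\varepsilon+(1+\theta)^6e^{\pi\theta}\Big]\Big)\tag{3.11}$$
*calls.*

(b) *Suppose instead that the calls in iteration $\nu$ have error at most $\eta\Delta(z^\nu)$, where $0\le\eta\le1/2$. With $\theta=\eta\sqrt\sigma$ in (3.9),*
$$\Delta(z^{\nu+1})\le\Big(1-\frac1{8\sqrt\sigma}\Big)\Delta(z^\nu)\qquad\text{for all }\nu\ge0.$$

**Proof.** Part (b) is immediate from (3.4) and (3.10).

For (a), suppose first that $\Delta(z^0)\le2\varepsilon$, and use (3.9). By (3.4) and (3.10),
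$$\Delta(z^\nu)\le2\varepsilon e^{-\alpha\nu}+\frac{(1+2\gamma)\delta}\alpha\le2\varepsilon e^{-\alpha\nu}+\Big(1-\frac1{8\kappa}\Big)\varepsilon.$$
This is at most $\varepsilon$ once $\nu\ge\alpha^{-1}\ln(16\kappa)$. By (3.10), such a stage makes $O(\sqrt\sigma\,\phi(\theta))$ calls, where $\phi(\theta)=(1+\theta)^6e^{\pi\theta}$.

In general, let $I=\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$ and run one stage for each target $2^j\varepsilon$, $j=I-1,\dots,0$. The function $\phi$ is convex and $\phi(0)=1$, so $\phi(2^{-j}\theta)\le1+2^{-j}\phi(\theta)$. Summing over $j$ gives (3.11). □

## 4. Lower Bounds on the Number of Calls.

A *response method* is told $U$, $V$, $\sigma$, $\delta$, $\varepsilon$ and a starting point. It makes calls at adaptively chosen points of $Z$, and each call may be answered by any $\delta$-response. Finally it outputs a point of $Z$. Its computations are unrestricted, and its points need not be combinations of earlier responses.

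Both constructions below encode the game in which the larger number wins. Games of this kind also underlie the bounds in [10–12]. The first construction uses the trigonometric factorization of the sign matrix (see Mathias [17]) and the resisting oracle of Nemirovski and Yudin [18].

**Theorem 4.1** (sharpness of the exponent). *There is an absolute constant $c>0$ with the following property. Let $\sigma\ge10^6$, $0<\delta\le\varepsilon/2$ and $\theta=\sqrt\sigma\,\delta/\varepsilon$. Consider a deterministic response method that is also given $L(u,v)$, $f(u)$ and $g(v)$ exactly at each call, and that makes at most*
$$c\sqrt\sigma\,e^{\pi\theta}/(1+\theta)\tag{4.1}$$
*calls. Then there are a problem, a starting point with gap at most $2\varepsilon$, and a choice of $\delta$-responses for which the output $z$ satisfies*
$$\Delta(z)>\varepsilon\qquad\text{and}\qquad\|z-\bar z\|^2\ge\varepsilon/64.$$
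*In this problem $U=V$ is a ball of dimension $O(\sqrt\sigma\,e^{\pi\theta})$, the Lagrangian is $C^\infty$ with linear cross terms, $\lambda_U=\lambda_V=1$ and $M=\sqrt\sigma$.*

**Proof.** The substitution $\varepsilon L(u/\sqrt\varepsilon,v/\sqrt\varepsilon)$ reduces the matter to $\varepsilon=1$. Then $\theta=M\delta$. Put
$$l_0=\Big\lceil\frac M{10(1+\theta)}\Big\rceil,\qquad M'=M-2l_0-12,\qquad b=\frac1{2M'},$$
and let $T\ge l_0$ be the largest integer strictly below $l_0e^{\pi\delta M'}$.

Since $M\ge1000$, we have $M'\ge3M/4$ and $Mb\le2/3$. Also $\delta M'\ge\max\{3\theta/4,\ \theta-8\}$. Hence $T\ge99$, and (4.1) is at most $T/2-1$ for a suitable absolute $c$.

*The vectors.* For $l=1,\dots,T$ let
$$\omega_l=\frac{(2l-1)\pi}{2T},\qquad a_l=\frac1T\cot\frac{\omega_l}2\le\frac2{T\omega_l}=\frac4{\pi(2l-1)}.$$
Regard $\mathbb C^T$ as a real Euclidean space, and let $J$ be multiplication by $i$. Define
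$$x_j=\big(\sqrt{ba_l}\,e^{ij\omega_l}\big)_{l=1}^T,\qquad j=0,\dots,T.$$
For $1\le d\le T$ we have $\sum_l\cos d\omega_l=0$ and
$$\cot(\omega/2)\sin d\omega=1+2\sum_{j=1}^{d-1}\cos j\omega+\cos d\omega.$$
Therefore
$$Jx_k\cdot x_j=b\sum_la_l\sin\big((j-k)\omega_l\big)=b\operatorname{sign}(j-k).\tag{4.2}$$

Split $x_j=x_j'+x_j''$ into its coordinates with $l\le l_0$ and those with $l>l_0$. Let $\tau=2bl_0/T$. The bounds on $a_l$ give
$$\|x_j''\|^2\le\frac{2b}\pi\ln\frac T{l_0}<\delta,\qquad|x_k'\cdot(x_j'-x_t')|\le\tau|j-t|.\tag{4.3}$$
They also give $\|x_j'\|^2\le b(2+\ln M)\le Mb/100$, so $\|x_j\|^2\le0.51$.

*The Lagrangian.* Let $E=\mathbb C^T\oplus\mathbb Re$, where $\|e\|^2=1/8$. Regard $E$ as a subspace of $\mathbb R^{3T+1}$ whose position will be chosen later. Extend $J$ by zero on the orthogonal complement of $\mathbb C^T$. Let $U=V$ be the unit ball.

For a probability vector $\xi=(\xi_0,\dots,\xi_T)$ write $X\xi=\sum_j\xi_jx_j+\xi_Te$, a point of $U$. Define
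$$\varphi(u)=\min_\xi\Big\{\tau\sum_jj\xi_j+(M+2)\|u-X\xi\|\Big\},\qquad h(u)=\tfrac12\|u\|^2+\varphi(u),$$
$$L(u,v)=h(u)-h(v)+M\,Ju\cdot v.$$
The function $\varphi$ is convex and Lipschitz, and Assumption 2.1 holds. Because $L(v,u)=-L(u,v)$, we have $g=-f$, and the two subproblems in (1.1) have the same form.

On the ball, $v\mapsto MJu\cdot v-\frac12\|v\|^2$ has Lipschitz constant at most $M+1$. Hence, with
$$\Gamma_u(\xi)=M\,Ju\cdot X\xi-\tfrac12\|X\xi\|^2-\tau\sum_jj\xi_j,$$
we have
$$f(u)=h(u)+\max_\xi\Gamma_u(\xi),\qquad L(u,X\xi)\ge h(u)+\Gamma_u(\xi).\tag{4.4}$$

*The responses.* Say that $u$ has *level $t$* if its projection onto $E$ lies in $S_t=\operatorname{span}\{x_0,\dots,x_t\}$. Let $u$ have level $t-1$, where $t<T$. Let $\xi$ maximize $\Gamma_u$, and form $\xi^*$ by moving to index $t$ all the mass that $\xi$ puts on larger indices.

By (4.2), $Ju\cdot x_j$ is the same for all $j\ge t$, so the first term of $\Gamma_u$ is unchanged. The last term increases by $D=\tau\sum_{j>t}(j-t)\xi_j$. In $\frac12\|X\xi^*\|^2-\frac12\|X\xi\|^2$, the coordinates $l\le l_0$ contribute
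$$\sum_k\frac{\xi_k+\xi_k^*}2\sum_{j>t}\xi_j\,x_k'\cdot(x_t'-x_j')\le D$$
by (4.3). The coordinates $l>l_0$ contribute at most $\frac12\|x_0''\|^2$, and the coordinate along $e$ contributes at most zero. Thus $\Gamma_u(\xi^*)\ge\Gamma_u(\xi)-\frac12\|x_0''\|^2$, and (4.4) gives
$$X\xi^*\in S_t,\qquad f(u)-L(u,X\xi^*)\le\tfrac12\|x_0''\|^2<\delta/2.\tag{4.5}$$

*The gaps.* At the starting point $(x_0,x_0)$, (4.4) bounds the gap by $\|x_0\|^2+2Mb<1.9$.

The linear function $u\mapsto MJu\cdot x_T+8Mb\,e\cdot u$ equals $Mb$ at every point $X\xi$, and its norm is at most $M+2$. Hence
$$\varphi(u)+M\,Ju\cdot x_T\ge Mb\,(1-8e\cdot u)\qquad\text{for all }u.\tag{4.6}$$

Let $u$ have level $t\le T/2-1$, so that $e\cdot u=0$. Let $\xi$ be uniform on $\{t+1,\dots,T-1\}$. This set has at least $T/2$ elements, so $|\sum_j\xi_je^{ij\omega_l}|\le4/(2l-1)$. Therefore
$$\|X\xi\|^2\le\frac{64b}\pi\sum_l(2l-1)^{-3}\le22b.$$
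Since $Ju\cdot X\xi=Ju\cdot x_T$, (4.4) and (4.6) give
$$f(u)\ge Mb-11b-\tau T=\tfrac12+b.\tag{4.7}$$
For arbitrary $u\in U$, taking $\xi_T=1$ instead gives
$$f(u)\ge Mb-\tau T-\tfrac12\|x_T+e\|^2-8Mb\,e\cdot u\ge0.18-8Mb\,e\cdot u.\tag{4.8}$$

*Smoothing.* Replace $\varphi$ by its convolution with a radial mollifier of small support. Then $L$ is $C^\infty$, Assumption 2.1 still holds, and $L$ and $f$ change uniformly by as little as we please. We may thus assume that the errors in (4.5) stay below $\delta/2$ and that the initial gap stays below $2$. We may also assume that (4.7) still gives $f(u)>1/2$, and that (4.8) holds with $0.17$ in place of $0.18$.

By antisymmetry, $\bar u=\bar v$ and $f(\bar u)=0$, so (4.8) gives $e\cdot\bar u\ge1/32$. Consequently, if both components of $z$ have level at most $T/2-1$, then $\Delta(z)>1$ and $\|z-\bar z\|^2\ge1/64$.

*Positioning $E$.* Place $S_0$ arbitrarily. When call $t$ is made, $S_{t-1}$ has been placed. Place $S_t\ominus S_{t-1}$ orthogonally to $S_{t-1}$ and to all vectors queried so far. After the last call, place the rest of $E$ orthogonally to its placed part, to all queries and to the output. There is room, because at most $T$ vectors are queried or output.

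Both components of call $t$ then have level $t-1$, and their projections onto $E$ are known when the call is made. The values of $L$, $f$ and $g$ depend only on these projections and on the norms of the components. The responses (4.5) depend only on the projections and lie in $S_t$. So each call can be answered consistently with the final position of $E$. The output has level at most $T/2-1$, which proves the theorem. □

**Corollary 4.2** (accuracy thresholds). *Let $\delta/\varepsilon\in(0,1/2]$ vary with $\sigma\to\infty$. Let $N$ be the least number of calls with which a deterministic response method reduces the gap from $2\varepsilon$ to $\varepsilon$ on all problems satisfying Assumption 2.1, in all dimensions. Then $N=O(\sqrt\sigma)$ if and only if $\sqrt\sigma\,\delta/\varepsilon$ is bounded. Moreover, $N$ is polynomially bounded in $\sigma$ if and only if $\sqrt\sigma\,\delta/(\varepsilon\ln\sigma)$ is bounded.*

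**Proof.** Combine Theorems 3.4(a) and 4.1. □

The dimension in Theorem 4.1 is as large as the bound itself. With nonlinear cross terms, the same game fits into exponentially fewer variables.

**Theorem 4.3** (randomized methods in polynomial dimension). *Let $\delta\le\varepsilon/2$, $\theta=\sqrt\sigma\,\delta/\varepsilon\ge60$ and $k=\lfloor\theta/60\rfloor$. Consider a randomized response method that receives no function values and makes fewer than $2^k$ calls. Then there are a problem, a starting point with gap at most $3\varepsilon$, and a rule for choosing $\delta$-responses such that the output has gap greater than $\varepsilon$ with probability at least $1-2^{-k}$. The problem satisfies Assumption 2.1 with the given $\sigma$, its Lagrangian is $C^\infty$, and $n=m=O(\sigma^7)$.*

**Proof.** Put $\tau=\sigma^{-1/2}$ and $\beta=\tau^2/(40k)$. Arrange the coordinates in $n_1=\lceil9k/\beta^2\rceil$ groups of size $n_2=\lceil4/\beta^2\rceil$. Since $k\le\sqrt\sigma$, the dimension $n=n_1n_2$ is $O(\sigma^7)$. Let
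$$U=V=\{u\in\mathbb R^n:\ u\ge0,\ \|u\|^2\le2k\}.$$

*The vectors.* Take the binary tree of depth $k$, with leaves numbered $1,\dots,2^k$ from left to right. Write $p0$ and $p1$ for the children of a node $p$. Write $q\preceq j$ if $q$ is a nonroot node on the path to leaf $j$, the leaf included.

For each nonroot node $q$, independently, form a unit vector $e_q$ by placing $n_1^{-1/2}$ in one uniformly chosen coordinate of each group. For fixed $u\ge0$, the product $e_q\cdot u$ is a sum of independent terms. Its mean is at most $\beta\|u\|/2$, and the squared ranges of the terms total at most $\|u\|^2/n_1$. Hoeffding's inequality [19] bounds the probability of exceeding the mean by $y$ by $\exp(-2y^2n_1/\|u\|^2)$. Thus
$$\Pr\{e_q\cdot u>\beta\|u\|\}\le e^{-9k/2}.\tag{4.9}$$

Suppose for now that
$$e_p\cdot e_q\le\beta\qquad\text{whenever }p\ne q.\tag{4.10}$$
Then any set of at most $1/\beta$ of the vectors has a Gram matrix of norm at most $2$. The points $x_j=\sum_{q\preceq j}e_q$ lie in $U$, and
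$$0\le e_q\cdot x_j-\mathbf 1[q\preceq j]\le k\beta.\tag{4.11}$$

*The Lagrangian.* Let $\mu_q(u)=e_q\cdot u$, and let $\mu$ equal $1$ at the root. For each internal node $p$ define the convex functions
$$a_{p0}=(\mu_p-\mu_{p0}-\mu_{p1}-\tau)_+,\qquad a_{p1}=(\mu_p-\mu_{p1}-\tau)_+.$$
Put
$$B(u,v)=\sum_qa_q(u)\,e_q\cdot v,\qquad s_j(u)=\sum_{q\preceq j}a_q(u).$$
On $U\times V$ the function $B$ is nonnegative, convex in $u$ and linear in $v$.

Call a node $p$ *active* at $u\in U$ if $\mu_p(u)>\tau$. Only children of active nodes can have $a_q(u)\ne0$. If $r$ nonroot nodes are active, summing $\mu_p^2$ over them gives
$$r\tau^2\le\sum\mu_p^2\le(1+r\beta)\,2k.$$
It follows that $r\le3k/\tau^2$ and $\sum\mu_p\le3k/\tau$. With the root included, there are at most $4k/\tau^2$ active nodes, and $\sum_qa_q(u)\le8k/\tau$. By (4.11),
$$0\le B(u,x_j)-s_j(u)\le k\tau.\tag{4.12}$$

For $u,u'\in U$, the nodes active at either point and their children number at most $24k/\tau^2\le1/\beta$. Each $a_q$ involves at most three of the $\mu_p$, and each $\mu_p$ occurs in at most four of the $a_q$. Using the Gram bound twice, we obtain
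$$\Big\|\sum_q\big(a_q(u)-a_q(u')\big)e_q\Big\|^2\le2\cdot12\cdot2\,\|u-u'\|^2.$$
Hence $B$ satisfies (2.1) with constant $7$.

Let $C$ be the convex hull of $0$ and the points $x_j$. Let $\lambda=14\varepsilon/\sqrt\sigma$, and define
$$L(u,v)=2\varepsilon B(u,v)+\tfrac\lambda2\|u\|^2-\tfrac\lambda2\|v\|^2-K\operatorname{dist}(v,C).$$
Here $K$ exceeds the Lipschitz constant in $v$ of the other terms on $U\times V$, so that $F(u)\in C$. Assumption 2.1 holds with $\lambda_U=\lambda_V=\lambda$ and $M=14\varepsilon$. Each quadratic term has magnitude at most $\lambda k$, and
$$\lambda k\le14\delta/60,\qquad\varepsilon k\tau\le\delta/60.\tag{4.13}$$
We start at the origin. There $g(0)=0$, and (4.12) gives $f(0)\le2\varepsilon(1+k\tau)<3\varepsilon$.

*The responses.* Call a nonroot node *hidden at time $t$* if all leaves in its subtree have numbers at least $t$. Call a vector *$t$-blind* if $\mu_q\le\tau$ at that vector for every such node $q$.

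Let $u$ be $t$-blind, and let $p$ be a proper ancestor of leaf $t$. Bound each $a_q$ on the path from $p$ to $t$ below by the expression inside its positive part. The resulting sum telescopes. Leaf $t$ and the right siblings of nodes on its path are hidden, so this part of the path contributes at least $\mu_p-3k\tau$ to $s_t$.

If $j>t$ branches from $t$ at $p$, then $p1$ and its descendants are hidden. The path from $p$ to $j$ therefore contributes at most $\mu_p$ to $s_j$. We conclude that
$$s_t(u)\ge1-3k\tau,\qquad s_t(u)\ge s_j(u)-3k\tau\quad\text{for all }j>t.\tag{4.14}$$

By (4.11) and $k\beta\le\tau$, the number $a_q(x_t)$ vanishes unless $q$ is the right sibling of a node on the path to $t$. In that case it is at most $1$. So for $t$-blind $v$,
$$B(x_t,v)\le k\tau.\tag{4.15}$$

Answer the $t$th call $(u,v)$ by $(x_t,x_j)$, where $j\le t$ is chosen as follows. Compute $s_1(u),\dots,s_t(u)$ with $\mu_q$ replaced by zero at all hidden nodes, and take the first maximizer.

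If $u$ and $v$ are $t$-blind, the replacement changes each score by at most $2k\tau$. By (4.12) and (4.14), $B(u,x_j)$ is then within $8k\tau$ of the maximum of $B(u,\cdot)$ over $C$. Together with (4.15), $B\ge0$ and (4.13), this bounds the error in (1.3) by
$$2\varepsilon\cdot9k\tau+2\lambda k\le46\delta/60<\delta.$$
For the same pair,
$$\Delta(u,v)\ge L(u,x_t)-L(x_t,v)\ge2\varepsilon(1-4k\tau)-2\lambda k\ge1.7\,\varepsilon.$$

*The probability.* Run the method against this rule, whether or not (4.10) holds; after an infeasible answer, let it repeat the starting point. Treat the output as one more call. The first $t-1$ answers do not involve the vectors hidden at time $t$, so call $t$ is independent of those vectors.

Note that $\beta\|u\|\le\tau$ on $U$. Apply (4.9) to all pairs of nodes and to all pairs of a queried vector and a hidden node. These are fewer than $2^{2k+3}$ events. So with probability at least $1-2^{-k}$, condition (4.10) holds and every call is blind at its time.

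By averaging, some fixed family $(e_q)$ satisfies (4.10) and makes every call blind with at least this probability. For that family, follow the rule while the calls are blind, and answer exactly otherwise.

Finally, mollify the distance function, and replace the positive part by a smooth convex $1$-Lipschitz approximation that vanishes on $(-\infty,0]$. This preserves Assumption 2.1 and changes $L$ uniformly by as little as we please. The bounds on the errors and the gaps have room to spare, so the conclusion persists. □

In both constructions, the gap exceeds $\varepsilon$ at every point queried during a failing run. The answers therefore satisfy $\Phi(z,w)\ge(1-\eta)\Delta(z)$ with $\eta=\delta/\varepsilon$. So both theorems also apply, with $\theta=\eta\sqrt\sigma$, to solvers that guarantee a fraction $1-\eta\ge1/2$ of the possible improvement. We have not determined the correct power of $1+\theta$ in (1.4), or the best exponent in Theorem 4.3.

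## 5. Linear Cross Terms in Low Dimension.

Zhu [3, Section 5] singles out the Lagrangians
$$L(u,v)=\varphi(u)-\psi(v)+v\cdot Ru.\tag{5.1}$$
On bounded sets, their errors can be kept from amplifying at a cost polynomial in the dimension. The method below queries the saddle point of a guessed game, an idea of Bei, Chen and Zhang [20]. The guess is updated by Blackwell's approachability rule [21]. Strong convexity is not needed.

**Proposition 5.1** (a bound in terms of the rank). *Let $U$ and $V$ be compact with positive diameters $D_U$ and $D_V$. Let $L$ have the form (5.1), with $\varphi,\psi$ continuous and convex and $R$ of rank $r$. There is a deterministic method, knowing only $U$ and $V$, whose output $z$ after $N$ calls satisfies*
$$\Delta(z)\le\delta+6\|R\|D_UD_V\sqrt{r/N}.$$

**Proof.** After translation and scaling, both sets contain the origin and have diameter $1$. The form (5.1) is preserved. For a call $(u_t,v_t)$ with response $(u_t',v_t')$, put
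$$\zeta_t=\big(u_t'-u_t,\ \ v_t-v_t',\ \ v_t'u_t^{\top}-v_t(u_t')^{\top}\big).$$
With the Frobenius norm on the last component, $\|\zeta_t\|^2\le12$.

Given $(a,b,S)=\sum_{s<t}\zeta_s$, choose $(u_t,v_t)$ to be a saddle point on $U\times V$ of $\tilde L(u,v)=v\cdot Su-a\cdot u-b\cdot v$. Then
$$\langle(a,b,S),\zeta_t\rangle=\tilde L(u_t,v_t')-\tilde L(u_t',v_t)\le0.$$
By induction, $\|\sum_{t\le N}\zeta_t\|^2\le12N$.

For any $(u,v)\in Z$, condition (1.3) gives
$$L(u_t,v)-L(u,v_t)\le L(u_t,v_t')-L(u_t',v_t)+\delta.$$
By (5.1), this rearranges to
$$L(u_t',v)-L(u,v_t')\le\delta+\langle(R^{\top}v,Ru,R),\zeta_t\rangle.$$
The vector $(R^{\top}v,Ru,R)$ has squared norm at most $3r\|R\|^2$. Let $z$ be the mean of the responses. Averaging over $t$, using convexity and maximizing over $(u,v)$ proves the bound. □

In Theorems 4.1 and 4.3 we have $MD_UD_V=O(\sqrt\sigma\,\varepsilon)$. With the same sets and the same $M$, Proposition 5.1 solves any problem of the form (5.1) to accuracy $\varepsilon\ge2\delta$ in $O(n\sigma)$ calls. Hence an example like that of Theorem 4.1 must have exponential dimension once $\theta$ is much larger than $\ln\sigma$. In the same range, an example like that of Theorem 4.3 must have nonlinear cross terms.

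## REFERENCES.

1. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

2. C. Zhu and R. T. Rockafellar, "Primal-dual projected gradient algorithms for extended linear-quadratic programming," SIAM J. Optimization 3 (1993), pp. 751–783.

3. C. Zhu, "Solving large-scale minimax problems with the primal-dual steepest descent algorithm," Math. Programming 67 (1994), pp. 53–76.

4. M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator," Set-Valued Analysis 7 (1999), pp. 323–345.

5. O. Devolder, F. Glineur and Yu. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," Math. Programming 146 (2014), pp. 37–75.

6. O. Devolder, F. Glineur and Yu. Nesterov, "First-order methods with inexact oracle: the strongly convex case," CORE Discussion Paper 2013/16.

7. A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov and A. Gasnikov, "On solving minimization and min-max problems by first-order methods with relative error in gradients," arXiv:2503.06628, 2025.

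8. Yu. Nesterov, "Excessive gap technique in nonsmooth convex minimization," SIAM J. Optimization 16 (2005), pp. 235–249.

9. J. Zhang, M. Hong and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," Math. Programming 194 (2022), pp. 901–935.

10. E. Hazan and T. Koren, "The computational power of optimization in online learning," arXiv:1504.02089, 2015.

11. B. H. Zhang and T. Sandholm, "Exponential lower bounds on the double oracle algorithm in zero-sum games," arXiv:2405.06797, 2024.

12. A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson, "Online learning and solving infinite games with an ERM oracle," arXiv:2307.01689, 2023.

13. J. Hofbauer and S. Sorin, "Best response dynamics for continuous zero-sum games," Discrete Contin. Dyn. Syst. Ser. B 6 (2006), pp. 215–224.

14. G. W. Brown, "Iterative solution of games by fictitious play," in *Activity Analysis of Production and Allocation*, T. C. Koopmans (ed.), Wiley, 1951, pp. 374–376.

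15. G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," Ekonomika i Matematicheskie Metody 12 (1976), pp. 747–756.

16. G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, Cambridge University Press, 1934.

17. R. Mathias, "The Hadamard operator norm of a circulant and applications," SIAM J. Matrix Anal. Appl. 14 (1993), pp. 1152–1167.

18. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

19. W. Hoeffding, "Probability inequalities for sums of bounded random variables," J. Amer. Statist. Assoc. 58 (1963), pp. 13–30.

20. X. Bei, N. Chen and S. Zhang, "On the complexity of trial and error," arXiv:1205.1183, 2012.

21. D. Blackwell, "An analog of the minimax theorem for vector payoffs," Pacific J. Math. 6 (1956), pp. 1–8.
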